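\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\W{{\mathcal W}}
\def\M{{\mathcal M}}
\def\C{{\mathcal C}}
\def\T{{\mathcal T}}
\def\PP{{\mathbf P}}
\def\jj{{\mathbf j}}
\def\eps{\varepsilon}
\def\div{\mathop{\rm div}\nolimits}
\def\diam{\mathop{\rm diam}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\xs{{\bf X}_0^\sharp(\Omega)}

\title[Uniqueness of the transport density for distributions]{How far
uniqueness of the transport density extends to distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

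\begin{document}

\begin{abstract}
We consider the minimal flow form of the Monge-Kantorovich problem, with
Euclidean cost in a convex body of $\R^N$, for a datum $f=-\div F$ with $F$
H\"older continuous of exponent $\alpha$. For $N\ge3$ and every $s\in(0,1)$ we
construct such a datum, with $\alpha=cs$ and $c>0$ absolute, which is bounded
on $s$-H\"older functions and has two mutually singular transport densities.
The exponent is optimal up to a logarithm and a dimensional constant: for data
bounded on $s$-H\"older functions the transport density is unique when
$\alpha\ge C_N\,s\log(2/s)$. It follows that, for $N\ge3$, the H\"older
exponent of $F$ at which uniqueness sets in lies strictly between $0$ and $1$.
\end{abstract}
\maketitle

\section{Introduction}

Several models lead to transport problems in which the difference between
target and source is a distribution that is not a measure. Infinite sums of
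dipoles \cite{Pon} are a typical case. Let $\Omega\subset\R^N$, $N\ge2$, be
convex and compact with nonempty interior, and let $\xs$ be the completion,
for the Kantorovich norm, of the measures on $\Omega$ with zero total mass
(see \cite{BCJ}). As shown by Bouchitt\'e, Buttazzo and De Pascale \cite{BBD},
for $f\in\xs$ one has
\begin{equation}\label{flow}
\begin{split}
\W^1(f)&=\max\{\langle f,u\rangle\ :\ u\ \hbox{is $1$-Lipschitz}\}\\
&=\min\{\|\nu\|\ :\ \nu\in\M(\Omega,\R^N),\ -\div\nu=f\}.
\end{split}
\end{equation}
A minimizer $\nu$ is an {\it optimal flow}, and $|\nu|$ is a {\it transport
density}. So the existence theory passes from measures to distributions. We
ask how much of the uniqueness theory passes with it. The following is known.

\medskip

$\bullet$ If $f$ is a measure, every optimal flow comes from an optimal plan
(see \cite{San}). The transport density is unique when $f\in L^1$, and in fact
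when one of $f^+$, $f^-$ is absolutely continuous (Feldman and McCann
\cite{FM}, Ambrosio \cite{Amb}). This covers $f=-\div F$ with $F$ Lipschitz.

\medskip

$\bullet$ For distributional data, existence, duality and the structure of
admissible flows are studied in \cite{BCJ,BBD} and recently in \cite{AAB}.
Data in negative Sobolev spaces are treated in \cite{BP}. We know of no
uniqueness criterion for \eqref{flow} in terms of the regularity of a datum
that is not a measure.

\medskip

$\bullet$ Uniqueness can fail for $f=-\div F$ with $F$ bounded, by the
following well known example.

\begin{example}\label{square}
Put masses $+1,-1,+1,-1$ at the vertices of a square. They can be matched
along the horizontal sides or along the vertical sides. Averaging over
concentric squares gives two different bounded optimal flows. The datum is
then carried by the diagonals, so it is not the divergence of a continuous
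field.
\end{example}

For measures, nonuniqueness requires mass at points where transport rays
branch, and these points lie on countably many hypersurfaces. One could
therefore expect H\"older continuity of $F$ to restore uniqueness. This turns
out to be false. We use two scales of regularity for $f\in\xs$.

\begin{definition}
Let $\alpha,s\in(0,1)$. We say that $f$ has an $\alpha$-H\"older flux if
$f=-\div F$ for a compactly supported $F\in C^{0,\alpha}(\R^N,\R^N)$. We say
that $f$ has order at most $s$ if $|\langle f,\varphi\rangle|\le C[\varphi]_s$
for all smooth $\varphi$, where $[\varphi]_s$ is the H\"older seminorm on
$\Omega$.
\end{definition}

Our results are the following.

\medskip

$\bullet$ If $N\ge3$, for every $s\in(0,1)$ there is a datum of order at most
$s$, with a $cs$-H\"older flux, which has two mutually singular transport
densities. The constant $c>0$ is absolute (Theorem \ref{main}).

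\medskip

$\bullet$ If $f$ has order at most $s$ and an $\alpha$-H\"older flux with
$\alpha\ge C_N\,s\log(2/s)$, the optimal flow is unique (Theorem
\ref{unique}).

\medskip

$\bullet$ With no assumption on the order, an $\alpha$-H\"older flux gives
uniqueness for $\alpha$ close to $1$. If $N\ge3$ it does not for $\alpha$ close
to $0$ (Corollary \ref{critical}).

\medskip

A measure has order at most $s$ for every $s>0$, so for measures any H\"older
flux gives uniqueness. By the first result, when $N\ge3$ this does not extend
to any positive order. We do not know whether there is a counterexample in the
plane, whether the logarithm is needed, or what the critical exponent is.

The example starts from Example \ref{square}. Where a beam of rays turns at a
corner of opening $2\vartheta$, the datum has surface density proportional to
$\sin\vartheta$. We replace each corner by many corners of very small opening,
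while increasing the density of the beams only by an absolute factor. The
graph of the potential is viewed in Minkowski space, where all corners are
equivalent, so the operation can be repeated. The third dimension allows us to
repeat it in a new direction each time. Self-similar constructions have long
been used to disprove uniqueness for flows of rough vector fields
\cite{Aiz,Dep}.

Section 2 collects the tools. Section 3 contains the replacement of one
corner, and Section 4 the iteration. Section 5, which is independent of
Sections 3 and 4, deals with uniqueness.

\section{Preliminary results of Lorentzian Geometry and Measure Theory}

\subsection{Lipschitz graphs in Minkowski space}
On $\R^{N+1}$ let $Q(x,\tau)=|x|^2-\tau^2$, and let $Q(\cdot,\cdot)$ be the
associated bilinear form. A vector $v$ is {\it null} if $Q(v)=0$ and {\it
spacelike} if $Q(v)>0$. The future and past cones are $\{\pm\tau\ge|x|\}$. A
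{\it frame} is an affine map $\Theta$ whose linear part $\bar\Theta$
multiplies $Q$ by a positive constant. It is an {\it isometry} if the constant
is $1$. Norms, angles and balls are Euclidean unless we say otherwise. A set
is {\it achronal} if $Q(P-P')\ge0$ for all its points $P,P'$. We use these
elementary facts.

\begin{itemize}
\item[(M1)] A set is achronal if and only if it lies in the graph of a
$1$-Lipschitz $u:\R^N\to\R$. A null segment with ends on the graph lies on the
graph. At interior points of its projection $u$ is differentiable, with
gradient along the segment.
\item[(M2)] Two nonzero vectors of the past cone satisfy $Q(v,v')\le0$, with
equality only if they are parallel and null.
\item[(M3)] A linear isometry satisfies $\|L^{-1}\|=\|L\|\le2|Le_\tau|$.
\item[(M4)] If $P,P'$ are both strictly in the future of $Y^-$ and in the past
of $Y^+$, then $Q(P-P')\le-Q(Y^+-Y^-)$.
\item[(M5)] If $\frac14\le|v|,|v'|\le2$ and
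$|Q(v)|,|Q(v')|,|Q(v,v')|\le\eps^2$, then the lines $\R v$ and $\R v'$ form an
angle at most $C\eps$.
\end{itemize}
For (M4), make $Y^+-Y^-$ vertical by an isometry. For (M5), note that when
$\eps$ is small the vector $v/v_\tau-v'/v'_\tau$ is horizontal and has
$Q\le C\eps^2$.

\subsection{Flows and curves}
Every $f\in\xs$ extends to Lipschitz functions. The extension depends only on
their restriction to $\Omega$, and is continuous under uniform convergence
with bounded Lipschitz constants \cite[Sections 2.1 and 3.1]{BBD}. By
mollification, the relations $\langle f,\varphi\rangle=\int
F\cdot\nabla\varphi$ and $|\langle f,\varphi\rangle|\le C[\varphi]_s$ pass
from smooth to Lipschitz $\varphi$.

For a Lipschitz curve we set $[\gamma]=\gamma_\sharp(\dot\gamma\,dt)$.

\begin{theorem}[Smirnov {\cite[Theorem A]{Smi}}]\label{smirnov}
Let $\nu\in\M(\Omega,\R^N)$ have zero divergence in $\R^N$, and let $l>0$.
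There is a finite positive measure $\PP$ on the unit speed curves
$\gamma:[0,l]\to\Omega$ such that $\nu=\int[\gamma]\,d\PP$ and
$|\nu|=\int\gamma_\sharp(dt)\,d\PP$.
\end{theorem}

\section{Replacing a corner by sharp corners}

In this section we work in $\R^{2+1}$, with coordinates $(x,y,\tau)$.

\subsection{Spreading the lines of flow}
We first bend the vertical lines so that they are far apart wherever the slope
of the potential along them is far from $\pm1$. This is done by successive
corrugations, in the manner of Nash and Kuiper \cite{Nash,Kui}.

\begin{lemma}\label{spread}
Let $0<\eps\le1/20$. On the strip $\{|y|\le1\}$ there are smooth functions $v$
and $\psi$, with $v$ and $\psi-x$ of period $1$ in $x$, such that:
\begin{enumerate}
\item $\nabla\psi\ne0$, and each level set of $\psi$ is an arc joining the two
sides of the strip;
\item near the sides, $\psi=x$ and $v=-1+(1-|y|)/(1+\eps^2)$;
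\item if $t,n$ are the unit tangent and normal to the level sets,
$D=1/|\nabla\psi|$ and $\beta=\sqrt{1-(\partial_tv)^2}$, then
$$D\ge\tfrac12,\qquad0<\beta\le4\eps D,\qquad|\partial_nv|\le\beta/2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Identify the plane with $\mathbb C$ and let $\Phi^0(a,b)=a+i(1+\eps^2)b$. Call
a smooth map $\Phi$ admissible if $\Phi-\Phi^0$ has period $1$ in $a$ and
vanishes for $|b|\ge1/2$, and if, with $\Delta=\det(\Phi_a,\Phi_b)$ and
$D=\Delta/|\Phi_b|$,
\begin{equation}\label{adm}
D>\tfrac12,\qquad|\Phi_b|>1,\qquad
\frac{2|\Phi_a\cdot\Phi_b|}{\Delta}<\sqrt{|\Phi_b|^2-1}<4\eps D.
\end{equation}
With a small absolute constant $c_0$, define $D_0=1$ and
$$\sigma_j=1+\eps^2D_j^2,\qquad\eta_j=c_0\eps D_j,\qquad
D_{j+1}=D_j\Big(\int_0^1\cos(\eta_j\sin2\pi a)\,da\Big)^{-1}.$$
We stop at the first $j$ with $\eps D_j>1/2$. It exists because the ratios
$D_{j+1}/D_j$ stay away from $1$. We claim that, for each index $j$ up to this
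one, there are admissible maps for which the Gram matrix of $(\Phi_a,\Phi_b)$
on $\{b=0\}$ is uniformly as close as we wish to
${\rm diag}(D_j^2,\sigma_j^2)$.

For $j=0$ take $\Phi^0$. To pass from $j$ to $j+1$, write $\eta=\eta_j$, fix a
smooth compactly supported $\chi$ equal to $1$ near $0$, and set
\begin{gather*}
g(a)=D_{j+1}\int_0^ae^{i\eta\sin2\pi a'}\,da'-D_ja,\\
G(a,b)=\chi(\eta b/D_j)\,g(a)
+ib\chi(b)\big(\sigma_{j+1}e^{i\eta\sin2\pi a}-\sigma_j\big).
\end{gather*}
The function $g$ has period $1$, and $g,g'=O(\eta D_j)$. Also
$\sigma_{j+1}-\sigma_j=O(\eta^2)$. Hence $\Psi=D_ja+i\sigma_jb+G$ satisfies,
with absolute constants,
$$\Psi_a=D_j(1+O(\eta)),\qquad{\rm Re}\,\Psi_b=O(\eta),\qquad
{\rm Im}\,\Psi_b=\sigma_j+O(\eta^2).$$
For $c_0$ small, $\sqrt{|\Psi_b|^2-1}$ lies between $\eps D_j$ and
$2\eps D_j$, and $\Psi$ satisfies \eqref{adm}. On $\{b=0\}$ its Gram matrix is
exactly ${\rm diag}(D_{j+1}^2,\sigma_{j+1}^2)$.

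Take $\Phi$ from step $j$, let $e(a)=\Phi_a(a,0)/|\Phi_a(a,0)|$, and consider
$\Phi+m^{-1}e(a)G(ma,mb)$ for a large integer $m$. In the thin strip where
this map differs from $\Phi$, its partial derivatives are as close as we wish
to $e(a)\Psi_a(ma,mb)$ and $e(a)\Psi_b(ma,mb)$. The conditions \eqref{adm} are
open and invariant under rotations, and $(\Psi_a,\Psi_b)$ has compact range.
This proves the claim.

The last map $\Phi$ is a proper local diffeomorphism of the plane, hence a
diffeomorphism, and it sends $\{|b|\le1/\sigma_0\}$ onto $\{|y|\le1\}$. We may
assume $\eps D>1/4$ for $|b|\le b_0$, for some $b_0\in(0,1/2)$. Let $\zeta$ be
smooth with $|\zeta'|\le1$ and $\zeta(b)=|b|$ for $|b|\ge b_0$. In the
coordinates $(a,b)$ put $\psi=a$ and $v=-1+1/\sigma_0-\zeta(b)$. The two
definitions of $D$ agree, and
$$|\partial_tv|=\frac{|\zeta'|}{|\Phi_b|},\qquad
|\partial_nv|=\frac{|\zeta'|\,|\Phi_a\cdot\Phi_b|}{\Delta\,|\Phi_b|}.$$
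So (3) follows from \eqref{adm}, together with $\beta\le1<4\eps D$ for
$|b|\le b_0$.
\end{proof}

\subsection{Null polygons}
The model corner is the wedge
$$W=\{\tau\le-|y|\}=\{P\ :\ Q(P,\ell_-)\le0,\ Q(P,\ell_+)\le0\},\qquad
\ell_\pm=(0,\pm1,-1),$$
with faces $W^\pm=\R e_x+\R_+\ell_\pm$.

Consider a vertex $P$ of a polygon with null edges. Suppose that the vectors
$k_-,k_+$, pointing from $P$ along the previous and the next edge, are
independent and lie in the same cone. They are parallel to the two vectors
$(e\cos\vartheta\pm e^\perp\sin\vartheta,1)$, for a unit vector $e\in\R^2$ and
some $\vartheta\in(0,\pi/2]$. A {\it ridge vector} at $P$ is one of the two
vectors $r$ with $Q(r)=1$ and $Q(r,k_\pm)=0$. Given $r$, the {\it isometry of
the vertex} is defined by $\Lambda(0)=P$ and
\begin{equation}\label{vertex}
\bar\Lambda e_x=r=\pm\frac{(e,\cos\vartheta)}{\sin\vartheta},\qquad
\bar\Lambda e_y=\pm(e^\perp,0),\qquad
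\bar\Lambda e_\tau=\pm\frac{(e\cos\vartheta,1)}{\sin\vartheta}.
\end{equation}
The last two signs are chosen so that $\bar\Lambda\ell_\pm$ is a positive
multiple of $k_\pm$.

The essential point of the next statement is that $H$ does not depend on
$\Gamma$.

\begin{prop}\label{corner}
There is an integer $H\ge2$ with the following property. For every
$\Gamma\ge1$ there are $A\ge2$, $\delta\in(0,1)$ and isometries
$\Lambda_{ji}$, $j\in\Z$, $0\le i\le2q_j$, of the form \eqref{vertex} with
$\sin\vartheta\le1/\Gamma$, such that
$$2q_j+1\le A,\qquad\|\bar\Lambda_{ji}\|\le A,\qquad
|\Lambda_{ji}(0)-jHe_x|\le A.$$
Moreover, with $V=W\cap\{|x|\le2,\ \tau\ge-\delta\}$ and
$V_{ji}=\Lambda_{ji}(V)$:
\begin{itemize}
\item[(a)] For $|\xi|\le2$ the points $P_i=\Lambda_{ji}(\xi e_x)$ satisfy
$$P_0\in(jH+\xi)e_x+\R\ell_-,\qquad P_{2q_j}\in(jH+\xi)e_x+\R\ell_+,$$
and $P_{i+1}-P_i$ is a positive multiple of both $\bar\Lambda_{ji}\ell_+$ and
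$-\bar\Lambda_{j,i+1}\ell_-$. Also $\bar\Lambda_{j0}\ell_-\in\R_+\ell_-$ and
$\bar\Lambda_{j,2q_j}\ell_+\in\R_+\ell_+$.
\item[(b)] $V_{ji}\subset W$. It meets $W^-$ only if $i=0$, and $W^+$ only if
$i=2q_j$.
\item[(c)] Let $P\in V_{ji}$ and $P'\in V_{j'i'}$, with $(j,i)\ne(j',i')$ and
$Q(P'-P)\le0$. Then $j'=j$ and $i'=i\pm1$, the vector $P'-P$ is a positive
multiple of $\bar\Lambda_{ji}\ell_\pm$, and $P\in\Lambda_{ji}(W^\pm)$.
\end{itemize}
\end{prop}

\begin{proof}
{\it Step 1: the polygons.} Apply Lemma \ref{spread} with $\eps=1/(20\Gamma)$,
and let $\Sigma$ be the graph of $v$. Since $|\nabla v|^2\le1-\frac34\beta^2$,
the Lipschitz constant of $v$ is less than $1$. At each point of $\Sigma$ take
the $Q$-orthonormal basis $E_1,E_2,E_0$ in which $E_1$ is tangent to the
lifted level line, oriented from $y=-1$ to $y=1$, $E_2$ is tangent to $\Sigma$
and points towards increasing $\psi$, and $E_0$ points to the future. Orient
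$n$ along $\nabla\psi$ and put $\theta=\partial_nv/\beta\in[-\frac12,\frac12]$.
A direct computation gives
\begin{equation}\label{basis}
\tau(E_0)=\frac1{\beta\sqrt{1-\theta^2}},\qquad
\tau(E_2)=\theta\,\tau(E_0),\qquad
d\psi(E_2)=\frac1{D\sqrt{1-\theta^2}}.
\end{equation}
Define $\phi$ by $e^\phi=4D\ge2$, and set
$$E=\cosh\phi\,E_0+\sinh\phi\,E_2,\qquad r=\sinh\phi\,E_0+\cosh\phi\,E_2.$$

Let $\kappa=1/100$ and let $1/h$ be a large integer. Below, $o(1)$ refers to
$h\to0$ with $\eps$ fixed, and is uniform in $j$ and $i$. The lift of
$\{\psi=jh\}$ runs from $(jh,-1,-1)$ to $(jh,1,-1)$. Divide it by points
$P_{j0},P_{j2},\dots,P_{j,2q_j}$ into arcs of equal $Q$-length
$(2\kappa+o(1))h$, periodically in $j$. For $i$ odd let
$w=P_{j,i+1}-P_{j,i-1}$. Project $E(P_{j,i-1})$ onto the $Q$-orthogonal
complement of $w$, and normalize the result to a vector $\tilde E$ with
$Q(\tilde E)=-1$. Put
$$P_{ji}=P_{j,i-1}+\tfrac12w-\tfrac12\sqrt{Q(w)}\,\tilde E.$$
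We obtain a polygon whose edges are exactly null and are alternately of the
form $\kappa h(E_1\mp E+o(1))$. Complete it with the half-lines
$P_{j0}+\R_+\ell_-$ and $P_{j,2q_j}+\R_+\ell_+$.

At the inner vertices choose the ridge vectors $r_{ji}=r+o(1)$. On the sides
of the strip we have $e^\phi=4$ and $E_2=e_x$. Moreover $\ell_-$ is parallel
to $E_0+E_1$ on $y=-1$, and $\ell_+$ to $E_0-E_1$ on $y=1$. Since
$\tanh(\phi/2)=3/5$ there, we can choose
$$r_{j0}=E_2+\tfrac35(E_0+E_1)+o(1),\qquad
r_{j,2q_j}=E_2+\tfrac35(E_0-E_1)+o(1).$$
In $\R^{2+1}$, two vectors with $Q=1$ that are $Q$-orthogonal to the same null
vector $k\neq0$ have $Q$-product $\pm1$, and they differ by a multiple of $k$
if the product is $1$. For consecutive ridge vectors the product tends to $1$.
Hence, for small $h$,
\begin{equation}\label{parallel}
\begin{gathered}
r_{j,i+1}-r_{ji}\in\R(P_{j,i+1}-P_{ji}),\\
r_{j0}-e_x\in\R\ell_-,\qquad r_{j,2q_j}-e_x\in\R\ell_+.
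\end{gathered}
\end{equation}
By \eqref{basis} and $e^\phi\ge2$,
$$\tau(r)\ge\frac{\sinh\phi-\frac12\cosh\phi}{\beta}
\ge\frac{e^\phi}{16\beta}\ge\frac1{16\eps}.$$
At the two end vertices, $\tau(r_{ji})\ge3/(20\eps)+o(1)$. By \eqref{vertex}
we get $\cot\vartheta\ge\Gamma$ at every vertex.

\smallskip

{\it Step 2: the ridges.} Call {\it ridge} the segment $\{P_{ji}+\xi r_{ji}\
:\ |\xi|\le2h/H\}$. We claim that for a large absolute $H$ and all small $h$:
\begin{itemize}
\item[(i)] points of two different ridges differ by a spacelike vector, unless
the ridges are consecutive in the same polygon;
\item[(ii)] for $|\xi|\le2h/H$ the edges of the polygon
$(P_{ji}+\xi r_{ji})_i$ are positive multiples of those of $(P_{ji})_i$;
\item[(iii)] a ridge lies in $\{\tau<y\}$ unless $i=0$, and in $\{\tau<-y\}$
unless $i=2q_j$.
\end{itemize}
The ridges are within $O(h)$ of $\Sigma$, and $v$ has Lipschitz constant less
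than $1$. So (i) can fail only for points at distance $O(h)$ from each other,
and (iii) only at distance $O(h)$ from the corresponding side of the strip. By
periodicity, compactness and \eqref{parallel}, it is enough to check the three
properties in every limit of the configuration dilated by $1/h$ around a
vertex.

In such a limit the basis is constant. The level lines become lines, or
half-lines starting on a side, in the plane of $E_1,E_2$. They are parallel to
$E_1$, and by \eqref{basis} their spacing is at least $\frac{\sqrt3}2D$. Up to
translation, each of them carries the vertices $i\kappa E_1$ ($i$ even) and
$i\kappa E_1-\kappa E$ ($i$ odd). If $H\ge200$, the $E_2$ and $E_0$
coordinates of a ridge point differ from those of its line by at most
$(\kappa+2/H)e^\phi\le0.08D$. This gives (i) for different polygons. Inner
ridges of the same polygon are all parallel to $r$. So (ii) holds for them,
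and their points satisfy $Q(P-P')\ge\kappa^2((i-i')^2-1)$, which gives (i).

It remains to look at a side, say $y=-1$. There $e^\phi=4$, so in the basis
$E_1,E_2,E_0$ the limit configuration does not depend on $\eps$. With an
absolute $C$, points of the ridges $0$ and $i\ge2$ satisfy
$Q(P-P')\ge\kappa^2(i^2-1)-Ci/H$, and the first edge changes by at most $C/H$
when it is shifted. Finally $y-\tau$ is a positive multiple of the difference
between the $E_1$ and $E_0$ coordinates, measured from the side. On the ridge
$i\ge1$ this difference is at least $i\kappa-C/H$. The claim follows for a
large absolute $H$.

\smallskip

{\it Step 3: thickening.} Fix such an $h$, dilate by $H/h$, and let
$\Lambda_{ji}$ be the isometries of the vertices. Periodicity gives $A$.
Property (a) follows from \eqref{parallel} and (ii). The map $\Lambda_{j0}$
preserves the half-space $\{\tau\le y\}$, and $\Lambda_{j,2q_j}$ preserves
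$\{\tau\le-y\}$. So (b) follows from (iii) when $\delta$ is small.

For small $\delta$, (i) leaves only consecutive indices in (c). Let $i$ be
even and $i'=i\pm1$, so that $k=\Lambda_{ji'}(0)-\Lambda_{ji}(0)$ is null and
lies in the past cone. By the definition of $W$,
$$Q(P-\Lambda_{ji}(0),k)\le0\le Q(P'-\Lambda_{ji'}(0),k),$$
so $Q(P'-P,k)\ge0$. If $P,P'$ are on the ridges, then $P'-P$ is spacelike or a
positive multiple of $k$, and is therefore outside the closed future cone.
This remains true on $V_{ji}\times V_{ji'}$ for small $\delta$. Thus
$Q(P'-P)\le0$ forces $P'-P$ to be a nonzero vector of the past cone. By (M2)
it is a positive multiple of $k$, and both inequalities above are equalities.
This proves (c) for both orders of the pair.
\end{proof}

\section{A datum with two transport densities}

From now on $\Gamma=8H$, so $A$ and $\delta$ are absolute constants. We work
in $\R^{3+1}$ with coordinates $(x,y,z,\tau)$, identify $\R^{2+1}$ with
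$\{z=0\}$, and denote by $\pi$ the projection that forgets $\tau$. Let $R$ be
a multiple of $H$, larger than an absolute constant $R_0\ge2A^2$, and put
$$M=R^2/H,\qquad\rho=A/R.$$
In this section the constants $C$ may depend on $R$.

\subsection{A self-similar achronal set}
For an isometry $\Lambda$ of $\R^{2+1}$ define a frame $\Theta$ by
\begin{equation}\label{theta}
\begin{gathered}
\Theta(x,y,z,\tau)=(x',y',z',\tau'),\\
(x',y',\tau')=R^{-1}\Lambda(z,y,\tau),\qquad z'=x/R.
\end{gathered}
\end{equation}
It multiplies $Q$ by $R^{-2}$ and exchanges the roles of $x$ and $z$. From
Proposition \ref{corner} we get frames $\Theta_{ji}$, $0\le j<M$, with
$\|\bar\Theta_{ji}\|\le\rho$. Let
$$U=\{|x|\le2R,\ |z|\le2,\ -\delta\le\tau\le-|y|\}.$$
Then $\Theta_{ji}(U)=\{(x,y,\tau)\in V_{ji}/R,\ |z|\le2\}$. Since $V_{ji}$ is
within $4A$ of $jHe_x$, (b) gives $\Theta_{ji}(U)\subset U$ when
$R_0\ge4A/\delta$. These sets are pairwise disjoint by (c).

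To start the construction we lift Example \ref{square}. The four points
$10(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$, with
$\epsilon_1,\epsilon_2=\pm1$, are the vertices of a closed null quadrilateral
in $\R^{2+1}$, with ridge vectors
$(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$. Let $\Lambda_k$, $k\in\Z/4\Z$,
be their isometries, with $k$ even at the upper vertices. The quadrilaterals
$(\Lambda_k(\xi e_x))_k$, $|\xi|\le2$, are dilates of this one, and opposite
ridges are spacelike separated. So Step 3 above shows that the sets
$\Lambda_k(V)$ satisfy the analogue of (c), provided the absolute constant
$\delta$ is small enough. Let $\Theta_k$ be given by \eqref{theta}.

For a word $w=(k;j_1i_1,\dots,j_ni_n)$ put
$\Theta_w=\Theta_k\Theta_{j_1i_1}\cdots\Theta_{j_ni_n}$. We call $\Theta_w(U)$
a {\it cell} of generation $n$. Its diameter is at most $C\rho^n$. Two cells
are {\it consecutive} if their words differ only in the last index $i_n$ (in
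$k$ when $n=0$), and by one. Let $K$ be the compact set of points that belong
to a cell of every generation.

\begin{lemma}\label{achronal}
The set $K$ is achronal, and no null line contains three of its points.
\end{lemma}

\begin{proof}
Given two points of $K$, apply (c) at the first generation in which their
cells differ. This proves achronality. It also shows that null separated
points lie in consecutive cells of that generation, on the faces that contain
the edge joining these cells.

Suppose three distinct points lie on a null line. At the first generation that
separates them, their cells are pairwise equal or consecutive. So two of them,
$P$ and $P'$, share a cell $\Theta_w(U)$, and the third lies in a consecutive
one. Then $\Theta_w^{-1}P$ and $\Theta_w^{-1}P'$ lie on the same face of $U$,
say in $\{\tau=y\}$. By (b) they belong to sets $\Theta_{j0}(U)$, and by (c)
the index $j$ is the same for both. Since $\Theta_{j0}$ preserves
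$\{\tau=y\}$, the argument repeats. Hence $P$ and $P'$ share a cell of every
generation, and $P=P'$, a contradiction.
\end{proof}

We fix a $1$-Lipschitz function $u$ on $\R^3$ whose graph contains $K$.

\subsection{The two optimal flows}
Let $S=U\cap\{y=\tau=0\}$. The maps $g_j(x,z)=((jH+z)/R,\,x/R)$ are
contractions of $S$ into itself. For a sequence $\jj=(j_1,j_2,\dots)$ in
$\{0,\dots,M-1\}$ set
$$a_n=\lim_{m\to\infty}g_{j_{n+1}}\circ\dots\circ g_{j_m}(0),
\qquad\hbox{so that}\quad a_n=g_{j_{n+1}}(a_{n+1}).$$
Let $\Pi_n(\jj)$ be the closed polygon with vertices $\Theta_w(a_n)$, where
$w=(k;j_1i_1,\dots,j_ni_n)$ and $(k,i_1,\dots,i_n)$ runs in lexicographic
order.

The polygon $\Pi_0(\jj)$ is a null quadrilateral. By (a), passing from $\Pi_n$
to $\Pi_{n+1}$ replaces each vertex by a chain of an even number of null edges
inside its cell. At the same time the ends of each old edge slide along its
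line, without leaving their cells. By (c) an old edge can neither degenerate
nor be reversed. So all edges of $\Pi_n$ are null, and $\tau$ alternately
increases and decreases along them. The upper vertices are those with
$\epsilon_w:=(-1)^{k+i_1+\dots+i_n}=1$. Each edge is created between two
consecutive cells and converges, as $n\to\infty$, to a null segment whose ends
lie in $K$ and in these two cells.

Orient every edge towards increasing $\tau$ and project it by $\pi$. Let
$\nu_n^+$ be the sum of the flows along the edges on which $\Pi_n(\jj)$
ascends, averaged with respect to the uniform product probability $d\jj$.
Define $\nu_n^-$ in the same way with the descending edges. Each vertex
belongs to one edge of each kind, so
$$-\div\nu_n^+=-\div\nu_n^-=f_n
:=\int\sum_w\epsilon_w\,\delta_{\pi\Theta_w(a_n)}\,d\jj.$$
Since $\|\nu_{n+1}^\pm-\nu_n^\pm\|\le C(A\rho)^n$ and $A\rho\le1/2$, the flows
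converge in norm. Their limits $\nu^\pm$ are the corresponding averages over
the limit edges. Put
$$f=-\div\nu^+=-\div\nu^-.$$
This distribution is an average of infinite sums of dipoles. It is the limit
of the balanced measures $f_n$ in the norm $\W^1$.

\begin{prop}\label{two}
In any convex body containing the projections of the cells, $\nu^+$ and
$\nu^-$ are optimal flows for $f$. They are nonzero and mutually singular.
\end{prop}

\begin{proof}
On each projected limit edge the increment of $u$ equals the length. So
$\langle f,u\rangle$ equals the average total length of the ascending edges,
and also that of the descending ones. This number is positive and not smaller
than $\|\nu^\pm\|$. By \eqref{flow} both flows are optimal and nonzero.

Suppose the projections of two limit edges, possibly for different $\jj$,
share an interior point. By (M1) the edges lie on the same null line, and by
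Lemma \ref{achronal} they have the same ends. The ends determine the two
consecutive cells between which the edge was created, and hence whether it
ascends or descends. So $\nu^+$ and $\nu^-$ are concentrated on disjoint sets.
These sets are $\sigma$-compact, since the edges depend continuously on $\jj$.
\end{proof}

\subsection{Regularity of the datum}
For a word $w$ of generation $m\le n$ let $f_n^w$ be the part of $f_n$ that
comes from the words beginning with $w$. The signs of the vertices that
replace a given vertex add up to the sign of that vertex. Therefore
\begin{equation}\label{increment}
|\langle f_{n+1}^w-f_n^w,\varphi\rangle|\le
M^{-m}A^{n+1-m}\,{\rm osc}_n\varphi,
\end{equation}
where ${\rm osc}_n\varphi$ is the largest oscillation of $\varphi\circ\pi$ on
a cell of generation $n$. In particular $f^w=\lim f_n^w$ exists, is supported
in $\pi\Theta_w(U)$, and satisfies
\begin{equation}\label{piece}
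|\langle f^w,\varphi\rangle|\le
M^{-m}\big(\|\varphi\|_\infty+C\rho^m\|\nabla\varphi\|_\infty\big).
\end{equation}

We must now count the cells in a ball. The small angles enter through their
effect on linear forms. Let $\T$ be the set of nonzero linear forms
$T=(T_x,T_y,T_z,T_\tau)$ with
$$T_x^2+T_y^2+T_z^2=T_\tau^2,\qquad T_x^2+T_y^2\le T_\tau^2/4.$$
Let $\lambda_0$ be the normalized area on $S$, and let
$\lambda_{n+1}=M^{-1}\sum_{j,i}(\Theta_{ji})_\sharp\lambda_n$. The measure
$\lambda_n$ gives mass $M^{-n}$ to each set
$\Theta_{j_1i_1}\cdots\Theta_{j_ni_n}(U)$. We call these sets the {\it
subcells} of generation $n$.

\begin{lemma}\label{forms}
\begin{enumerate}
\item If $T\in\T$, then $T'=R\,T\circ\bar\Theta_{ji}$ belongs to $\T$ and
$|T'_\tau|\ge4H|T_\tau|$.
\item Different subcells of generation $n$ are at distance at least
$R^{-n}/C$.
\item For $T\in\T$, the measure $T_\sharp\lambda_n$ has density at most
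$(10A)^n/(R|T_x|+|T_z|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first condition in the definition of $\T$ is preserved because
$R\bar\Theta_{ji}$ is an isometry. By \eqref{vertex} and \eqref{theta} we have
$T'_x=T_z$, $|T'_y|\le|(T_x,T_y)|$ and
$$|T'_\tau|\ge\frac{|T_\tau|-|(T_x,T_y)|}{\sin\vartheta}
\ge\frac\Gamma2|T_\tau|=4H|T_\tau|.$$
Hence $(T'_x)^2+(T'_y)^2\le T_\tau^2\le(T'_\tau)^2/4$.

(2) Let $P,P'$ lie in the two subcells, and let $k<n$ be the last generation
in which they share a subcell. Let $v$ be the difference of their preimages
under the frame of that subcell. With $T^0=z+\tau\in\T$, part (1) gives
$$Q(P-P')=R^{-2k}Q(v),\qquad T^0(P-P')=R^{-k}T(v),$$
for some $T\in\T$ with $|T_\tau|\ge1$. By (c), $v'=(v_x,v_y,v_\tau)$ satisfies
$Q(v')\ge0$ and $|v'|\ge1/C$. Put $q=\sqrt{Q(v)}$. Then $|v_z|\le q$ and
$|(v_x,v_y)|\le|v_\tau|+q$, so that
$$|v_\tau|\le|T(v)|+\tfrac12(|v_\tau|+q)+q.$$
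It follows that $|v'|\le C(|T(v)|+q)\le CR^k|P-P'|$.

(3) The case $n=0$ is clear. Assume the bound for $n$. The form
$T\circ\bar\Theta_{ji}$ is in $\T$ and has $x$-component $T_z/R$. So
$T_\sharp(\Theta_{ji})_\sharp\lambda_n$ has density at most $(10A)^n/|T_z|$.
Since $4A/R\le1$ and $|(T_x,T_y,T_\tau)|\le2|T_z|$, its support is within
$4|T_z|$ of $T_xjH/R$. The proportion of indices $j$ for which such a support
contains a given number is thus at most
$$\min\Big\{1,\ \frac1M+\frac{8|T_z|}{R|T_x|}\Big\}
\le\min\Big\{1,\ \frac{9|T_z|}{R|T_x|}\Big\}
\le\frac{10|T_z|}{R|T_x|+|T_z|}.$$
Here we used $M\ge R$ and $|T_x|\le|T_z|$. For each $j$ there are at most $A$
indices $i$, and the bound for $n+1$ follows.
\end{proof}

\begin{prop}\label{holder}
If the absolute constant $R_0$ is large enough, $f$ has an $\alpha$-H\"older
flux with $\alpha=\log2/\log R$.
\end{prop}

\begin{proof}
We first show that, for small $r$ and smooth $\varphi$ supported in a ball
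$B(p,r)\subset\R^3$,
\begin{equation}\label{besov}
|\langle f,\varphi\rangle|\le
Cr^{2+\alpha}\big(\|\varphi\|_\infty+r\|\nabla\varphi\|_\infty\big).
\end{equation}
Choose $m$ with $\rho^m$ comparable to $r$, so that the cells of generation
$m$ have diameter at most $r$. Each cell meets the graph of $u$. So if its
projection meets $B(p,r)$, the cell lies within $4r$ of $(p,u(p))$. Apply
\eqref{piece} and pull back by the four frames $\Theta_k$. We see that
\eqref{besov} follows from the bound $\lambda_m(B)\le Cr^{2+\alpha}$ for balls
$B\subset\R^{3+1}$ of radius comparable to $r$.

By Lemma \ref{forms}(2) we can choose $n\le m$, with $R^{-n}$ comparable to
$r$, so that $B$ meets at most one subcell of generation $n$. On this subcell
$\lambda_m$ is the image of $M^{-n}\lambda_{m-n}$. The form $T^0$ varies by at
most $Cr$ on $B$. In the frame of the subcell it becomes $R^{-n}T$ up to a
constant, with $T\in\T$ and $|T_z|\ge\frac12(4H)^n$. By Lemma \ref{forms}(3),
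$$\lambda_m(B)\le CM^{-n}(10A)^{m-n}\,\frac{rR^n}{(4H)^n}
=Cr\,(4R)^{-n}(10A)^{m-n}.$$
Now $m-n\le n\log A/\log(R/A)+C$. If $R_0$ is large this gives
$(10A)^{m-n}\le C2^n$. Hence $\lambda_m(B)\le Cr(2R)^{-n}\le Cr^{2+\alpha}$,
and \eqref{besov} is proved.

Let $G$ be the convolution of $f$ with the kernel $-p/(4\pi|p|^3)$, so that
$-\div G=f$. Split the kernel smoothly into dyadic pieces. By \eqref{besov},
the piece of scale $r$ contributes a field bounded by $Cr^\alpha$, with
gradient bounded by $Cr^{\alpha-1}$. So $G$ is locally $C^{0,\alpha}$. It is
smooth outside the support of $f$. If $\chi$ is a cutoff equal to $1$ near
this support, then $f+\div(\chi G)$ is a test function with zero integral. It
is therefore the divergence of a smooth compactly supported field, and
subtracting that field from $\chi G$ gives $F$.
\end{proof}

We can now collect the properties of the example.

\begin{theorem}\label{main}
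There is an absolute constant $c\in(0,1)$ with the following property. Let
$N\ge3$, let $\Omega\subset\R^N$ be convex and compact with nonempty interior,
and let $s\in(0,1)$. Then some nonzero $f\in\xs$, of order at most $s$ and
with a $cs$-H\"older flux, has two mutually singular transport densities.
\end{theorem}

\begin{proof}
Let $R$ be the least multiple of $H$ with $R^s>R_0$. Then
$\log2/\log R\ge cs$ with $c$ absolute, and $A\rho^s\le1/2$. The measure $f_0$
has zero total mass, so \eqref{increment} with $m=0$ gives
$$|\langle f,\varphi\rangle|\le C[\varphi]_s\sum_{n\ge0}(A\rho^s)^n
\le C[\varphi]_s.$$
For $N=3$ the result follows from Propositions \ref{two} and \ref{holder},
after a homothety that brings the construction into $\Omega$.

For $N>3$, first take the tensor products of $f$, $F$ and $\nu^\pm$ with a
smooth compactly supported probability density on $\R^{N-3}$. The order, the
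H\"older exponent and the mutual singularity are preserved. The potential $u$,
regarded as a function on $\R^N$, still proves optimality.
\end{proof}

\section{Uniqueness and the critical exponent}

In this section $N\ge2$, and $f\in\xs$ has order at most $s$ and an
$\alpha$-H\"older flux $F$. Let $\nu^1,\nu^2$ be optimal flows, and let $u$ be
a maximizer in \eqref{flow}, $1$-Lipschitz on $\R^N$. Apply Theorem
\ref{smirnov} to $\nu=\nu^1-\nu^2$ with $l>\diam\Omega$, and write
$\hat\gamma=(\gamma,u\circ\gamma)$. Our aim is to show that almost every curve
lies on a line. We also write $\PP$ for the associated outer measure.

\subsection{Monotone test functions}
Call a function on $\R^{N+1}$ {\it monotone} if it, or its opposite, is
nondecreasing in all the directions of the future cone. This notion is
invariant under frames.

\begin{lemma}\label{variation}
For $\PP$-a.e.\ $\gamma$, the vector $\hat\gamma'(t)$ is null for a.e.\ $t$.
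If $\Phi$ is Lipschitz and monotone, and $\varphi=\Phi(\cdot,u)$, then
$$\int\Var(\varphi\circ\gamma)\,d\PP\le2|\langle f,\varphi\rangle|.$$
\end{lemma}

\begin{proof}
Let $u_\eps$ and $\Phi_\eps$ be mollifications, $\mu=|\nu^1|+|\nu^2|$ and
$\nu^i=e^i|\nu^i|$. We have
$$\int|\nabla u_\eps-e^i|^2\,d|\nu^i|
\le2\|\nu^i\|-2\langle f,u_\eps\rangle\to0.$$
So $\nabla u_\eps$ converges in $L^2_\mu$ to a unit field $e$ with
$\nu^i=e|\nu^i|$. In particular an optimal flow is determined by its transport
density. There is no cancellation in Theorem \ref{smirnov}, so
$\dot\gamma=\pm e(\gamma)$ almost everywhere. Since $|\nu|\le\mu$, we may pass
to the limit in $(u_\eps\circ\gamma)'$ and get $(u\circ\gamma)'=\pm1$.

We may assume $\partial_\tau\Phi\ge|\nabla_x\Phi|$. Then
$\varphi_\eps=\Phi_\eps(\cdot,u_\eps)$ satisfies
$e\cdot\nabla\varphi_\eps\ge-{\rm Lip}(\Phi)(1-e\cdot\nabla u_\eps)$. Hence
$$\int\Var(\varphi_\eps\circ\gamma)\,d\PP
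\le\int|e\cdot\nabla\varphi_\eps|\,d\mu
=2\langle f,\varphi_\eps\rangle+o(1).$$
We conclude by lower semicontinuity of the variation and Fatou's lemma.
\end{proof}

The order of $f$ limits how often a curve can turn. The test functions in the
next proof are a variant of the volume time functions of Geroch \cite{Ger}.
Put $\sigma=(N+2)s$.

\begin{lemma}\label{omega}
For $\PP$-a.e.\ $\gamma$ there is a finite nonatomic measure $\omega\ge dt$ on
$[0,l]$ such that
$$Q(\hat\gamma(t')-\hat\gamma(t))^\sigma\le\omega([t,t'])
\qquad\hbox{for all }t<t'.$$
\end{lemma}

\begin{proof}
Let $B$ be a ball containing the $1$-neighbourhood of $\Omega$. For
$r=2^{-k}$, $k\ge0$, set
$$g_y^\pm(x,\tau)=\big(r\pm(u(y)-\tau)-|x-y|\big)_+,\qquad
Z^\pm=\int_Bg_y^\pm\,dy.$$
These functions are monotone, with Lipschitz constants independent of $r$. On
the graph of $u$ over $\Omega$ we have $c_1r^{N+1}\le Z^\pm\le Cr$ with
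$c_1>0$. Let $\Phi^\pm=\log\max(Z^\pm,c_1r^{N+1})$. On $\Omega$ the function
$\Phi^\pm(\cdot,u)$ has oscillation at most $C(1+k)$ and Lipschitz constant at
most $Cr^{-N-1}$. Its $s$-H\"older seminorm is thus at most
$C(1+k)r^{-(N+1)s}$. Define
$$\omega_r=\big(|(\Phi^+\circ\hat\gamma)'|
+|(\Phi^-\circ\hat\gamma)'|\big)\,dt.$$
By Lemma \ref{variation}, $\sum_rr^\sigma\omega_r$ is finite for a.e.\
$\gamma$.

Suppose $\omega_r([t,t'])\le1/2$, and let $P=\hat\gamma(t)$,
$P'=\hat\gamma(t')$. Since $\hat\gamma'$ is null, at almost every time the
derivatives of the functions $g_y^+\circ\hat\gamma$ have a common sign. The
same holds for $g_y^-$. Hence
$$\int_B|g_y^\pm(P)-g_y^\pm(P')|\,dy\le\Var(Z^\pm\circ\hat\gamma;[t,t'])
\le\tfrac12e^{1/2}Z^\pm(P)<Z^\pm(P).$$
So there are $y^\pm\in B$ such that $g^\pm_{y^\pm}$ is positive at both $P$
and $P'$. Apply (M4) with $Y^\pm=(y^\pm,u(y^\pm)\pm r)$ to get
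$$Q(P-P')\le(|y^+-y^-|+2r)^2-|y^+-y^-|^2\le Cr.$$
Consequently, whenever $Q(P-P')>0$ there is a dyadic $r$ comparable to
$Q(P-P')$ with $\omega_r([t,t'])>1/2$. We can take
$\omega=dt+C\sum_rr^\sigma\omega_r$.
\end{proof}

We discard the exceptional curves and fix $\omega$ for each of the others.

\subsection{Approximate corners}
Let $a_\pm=(\pm e_1,-1)/\sqrt2$. These are null vectors of length $1$, with
$Q(a_+,a_-)=-1$. We use a small constant $\eta\le1/100$ and a constant
$p\ge2$, large in terms of $\eta$. Both depend only on $N$. In this subsection
we assume $p\sigma<1$.

\begin{definition}
For a frame $\Theta$ and $m>0$, let $\C(\Theta,m)$ be the set of curves for
which $X=\Theta^{-1}\hat\gamma$ satisfies, for some $t_-<t_0<t_+$:
\begin{itemize}
\item[(T1)] $|X(t_0)|\le\eta$ and $|X(t_\pm)-a_\pm|\le\eta$;
\item[(T2)] each of the intervals $I=[t_-,t_0]$ and $I=[t_0,t_+]$ has
$\omega(I)\le m$, and $Q(X(t)-X(t'))\le\eta^2$ for all $t,t'\in I$.
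\end{itemize}
We call $X(t_0)$ the apex.
\end{definition}

The H\"older continuity of $F$ is used only in the next lemma.

\begin{lemma}\label{flux}
The curves that satisfy {\rm(T1)} with $1/100$ in place of $\eta$ have total
measure at most $C\|\bar\Theta\|^{N+\alpha}\|\bar\Theta^{-1}\|$, where $C$
depends on $F$.
\end{lemma}

\begin{proof}
Suppose there is such a curve. The preimage under $\Theta$ of the graph of $u$
is achronal and contains $X(t_\pm)$. So its points satisfy
$$\tau\le\sqrt{|x|^2+1/2}-1/\sqrt2+1/50.$$
On this set the monotone function $\Phi=(\tau-|x|+1/4)_+$ therefore vanishes
unless $|x|<1$ and $|\tau|<1$. Hence $\varphi=\Phi\circ\Theta^{-1}(\cdot,u)$
is supported in a ball $B(x_0,2\|\bar\Theta\|)$. Its Lipschitz constant is at
most $2\|\bar\Theta^{-1}\|$, and its variation is at least $1/5$ on each of
the curves in question. Apply Lemma \ref{variation} and write
$\langle f,\varphi\rangle=\int(F-F(x_0))\cdot\nabla\varphi$.
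\end{proof}

\begin{lemma}\label{find}
Let $X=\Theta^{-1}\hat\gamma$, and let $I$ be a compact interval on which
$Q(X(t)-X(t'))$ does not vanish identically. Then the ratio
$Q(X(t_+)-X(t_-))/\omega([t_-,t_+])^p$ attains its maximum over the
subintervals of $I$. Let $I^*=[t_-,t_+]$ be a maximizer, let $t_0$ divide it
into two parts of equal measure $\omega$, and let $q=Q(X(t_+)-X(t_-))$. There
is a linear frame $L$ with
$$\|L\|\le C\diam X(I),\qquad\|L^{-1}\|\le Cq^{-1}\diam X(I),$$
such that {\rm(T1)} and {\rm(T2)} hold in the frame
$\Theta(X(t_0)+L\,\cdot\,)$, with $\eta/2$ in place of $\eta$ and with
$m=\omega(I^*)/2$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
The ratio is continuous. By Lemma \ref{omega} and $p\sigma<1$ it tends to $0$
with the length of the interval, so the maximum is attained. By maximality,
$Q(X(t)-X(t'))\le2^{-p}q$ on each half of $I^*$.

Let $v_\pm=X(t_\pm)-X(t_0)$. Their $Q$-Gram matrix is $q/2$ times that of
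$a_\pm$, up to $O(2^{-p}q)$. A linear substitution within $O(2^{-p})$ of the
identity turns $v_\pm$ into vectors $b_\pm$ for which this relation is exact.
Extend $a_\pm\mapsto b_\pm$ to a linear frame $L$ that multiplies $Q$ by
$q/2$. Since $Le_\tau=-(b_++b_-)/\sqrt2$, the two bounds follow from (M3).
Finally $L^{-1}v_\pm=a_\pm+O(2^{-p})$, and in the new frame $Q\le2^{1-p}$ on
each half. It is enough to take $p$ large.
\end{proof}

The next proposition says that the apexes stay close to a set of dimension
$N-1$ down to the scale at which a corner of smaller measure $\omega$ appears.
Its second step adapts the usual cone argument for the singular set of a
convex function (see \cite{Zaj}).

\begin{prop}\label{cover}
There is $C_1\ge1$, depending only on $N$, with the following property. For
every $\Theta$ and $m$ there are families of frames $\mathcal F_{Jk}$,
$J,k\ge1$, such that, up to a $\PP$-null set,
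$$\C(\Theta,m)\subset\bigcup_{J,k}\ \bigcup_{\Psi\in\mathcal F_{Jk}}
\C(\Theta\Psi,2^{-k}m).$$
Moreover $\#\mathcal F_{Jk}\le C_1^k2^{(N-1)J}$, and every
$\Psi\in\mathcal F_{Jk}$ satisfies $\|\bar\Psi\|\le C_1^k2^{-J}$ and
$\|\bar\Psi^{-1}\|\le C_1^k2^J$.
\end{prop}

\begin{proof}
For each curve of $\C(\Theta,m)$ fix $t_-,t_0,t_+$, and let
$Y_0^\pm=X(t_\pm)-X(t_0)$. For $j\ge1$ let $t_j^\pm$ be the nearest time on
each side of $t_0$ at which $|X-X(t_0)|=2^{-j}$. Put
$Y_j^\pm=X(t_j^\pm)-X(t_0)$, and let $I_j^\pm$ be the interval between
$t_{j+2}^\pm$ and $t_j^\pm$. Note that $\sum_j\omega(I_j^\pm)\le2m$. Call
$j\ge1$ {\it bad} if, for one of the two signs, there are $t,t'\in I_j^\pm$
with
\begin{equation}\label{bad}
Q(X(t)-X(t'))\ge\eta^24^{-j}\big(\omega(I_j^\pm)/m\big)^2.
\end{equation}
The constants $C$ in the displayed estimates of Steps 1 and 2 do not depend on
$\eta$.

\smallskip

{\it Step 1.} If no index smaller than $J$ is bad, then
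\begin{equation}\label{direction}
|2^jY_j^\pm-a_\pm|\le C\eta\qquad
\hbox{for all $j\ge0$ with }2^{-J}\le\eta2^{-j}.
\end{equation}
Indeed, fix a sign and consider the chords $c_j=Y_j^\pm-Y_{j+1}^\pm$, $j\ge1$.
Their lengths lie between $2^{-j-1}$ and $3\cdot2^{-j-1}$. By (T2) and (M5),
applied to $Y_0^\pm,Y_1^\pm$ and then to $Y_1^\pm,c_1$, the line $\R c_1$
forms an angle at most $C\eta$ with $\R a_\pm$. For $j<J$, (M5) and the
failure of \eqref{bad} bound the angle between $\R c_j$ and $\R c_{j+1}$ by
$C\eta\,\omega(I_j^\pm)/m$. Summing, the lines $\R c_1,\dots,\R c_J$ are all
within $C\eta$ of $\R a_\pm$.

Since $Y_j^\pm=c_j+\dots+c_J+Y_{J+1}^\pm$, we obtain \eqref{direction} with
$\epsilon_j^\pm a_\pm$ in place of $a_\pm$, for some signs with
$\epsilon_0^\pm=1$. By achronality,
$$0\le4^jQ(Y_j^\pm-Y_{j+1}^\mp)=\epsilon_j^\pm\epsilon_{j+1}^\mp+O(\eta).$$
So all the signs are positive.

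\smallskip

{\it Step 2.} The apexes of the curves with no bad index smaller than $J$ can
be covered by $C_\eta2^{(N-1)J}$ balls of radius $2^{-J}$.

Let $Z$ be the vector from one such apex to another, so that $|Z|\le2\eta$.
Suppose $|Z|\ge2^{-J}/\sqrt\eta$, and choose $j\ge0$ with
$2^{-j-1}<|Z|/\sqrt\eta\le2^{-j}$. Then \eqref{direction} applies to both
curves. They lie on the same achronal set, so the vectors of the first curve
satisfy $Q(Z-Y_j^\pm)\ge0$. Expanding, we find
$$Q(Z,a_\pm)\le2^j|Z|^2+C\eta2^{-j}+C\eta|Z|\le C\sqrt\eta\,|Z|.$$
Exchanging the curves gives the same bound for $-Z$. For small $\eta$ the
component of $Z$ in the plane of $a_+,a_-$ is then at most $|Z|/2$. So in all
cases $|Z|\le2|(Z_2,\dots,Z_N)|+2^{-J}/\sqrt\eta$, and the claim follows.

\smallskip

{\it Step 3.} The curves with no bad index form a null set. Given a large $J$,
let $j$ be the largest integer with $2^{-J}\le\eta2^{-j}$. Suppose the apex
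lies in a ball of Step 2 with centre $X^*$. If $\eta$ is small,
\eqref{direction} shows that Lemma \ref{flux} applies in the frame
$\Theta(X^*+2^{-j}\,\cdot\,)$. The measure of these curves is thus at most
$2^{(N-1)J}2^{-(N-1+\alpha)J}$ times a constant independent of $J$. Let
$J\to\infty$.

\smallskip

{\it Step 4.} Now $\eta$ and $p$ are fixed, and constants depend only on $N$.
Let $J$ be the first bad index of a curve, and apply Lemma \ref{find} to the
interval $I=I_J^\pm$ in which \eqref{bad} holds. Since $\omega(I)\le m$ and
$p\ge2$, maximality gives
$$q\ge\eta^24^{-J}\big(\omega(I^*)/m\big)^p.$$
Choose $k\ge1$ with $2^{-k}m<\omega(I^*)\le2^{1-k}m$. Each half of $I^*$ has
measure at most $2^{-k}m$, and $X(I)$ is within $2^{-J}$ of the apex. So the
frame given by the lemma has the form $\Theta\Psi$ with
$$\Psi=X^*+2^{-J}(v+L'\,\cdot\,),\qquad|v|\le2,\quad\|L'\|\le C,\quad
\|L'^{-1}\|\le C2^{kp},$$
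where $X^*$ is one of the centres of Step 2.

The pairs $(v,L')$ with these bounds, $L'$ being a linear frame, form a
bounded set in a space of dimension depending only on $N$. For a small
constant $c_2$ this set contains a $c_22^{-kp}$-net with at most $C^k$
elements. Replacing $(v,L')$ by a nearest element of the net changes the
coordinates by an affine map within $\eta/10$ of the identity. So (T1) and
(T2) still hold, with $\eta$ in place of $\eta/2$. The centres and the net
define $\mathcal F_{Jk}$.
\end{proof}

\subsection{The uniqueness theorem}

\begin{theorem}\label{unique}
For every $N\ge2$ there is a constant $C_N$ with the following property. Let
$\alpha,s\in(0,1)$ satisfy $\alpha\ge C_N\,s\log(2/s)$, and let $f\in\xs$ have
order at most $s$ and an $\alpha$-H\"older flux. Then the optimal flow and the
transport density of $f$ are unique.
\end{theorem}

\begin{proof}
If $C_N$ is large, the hypothesis implies $\alpha\ge s$, $p\sigma<1$ and
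\begin{equation}\label{small}
C_1^{N+4}\,2^{-\alpha/(4\sigma)}\le\alpha/8.
\end{equation}
Let $\mathcal S$ be the supremum, over all frames $\Theta$ and all $m>0$, of
$$\frac{\PP(\C(\Theta,m))}
{\|\bar\Theta\|^{N+\alpha}\,\|\bar\Theta^{-1}\|^{1+\alpha/2}\,
m^{\alpha/(4\sigma)}}.$$
A curve of $\C(\Theta,m)$ has $Q(X(t_+)-X(t_-))\ge1$, and hence
$Q(\hat\gamma(t_+)-\hat\gamma(t_-))\ge\|\bar\Theta^{-1}\|^{-2}$. By Lemma
\ref{omega}, $\C(\Theta,m)$ is empty unless
$2m\|\bar\Theta^{-1}\|^{2\sigma}\ge1$. Together with Lemma \ref{flux}, this
shows that $\mathcal S$ is finite. Proposition \ref{cover} and \eqref{small}
then give
$$\mathcal S\le\mathcal S\sum_{J\ge1}2^{-\alpha J/2}
\sum_{k\ge1}\big(C_1^{N+4}2^{-\alpha/(4\sigma)}\big)^k
\le\mathcal S\cdot\frac3\alpha\cdot\frac\alpha7.$$
So $\mathcal S=0$, and every $\C(\Theta,m)$ is a null set.

By Lemma \ref{find}, a curve on which $Q(\hat\gamma(t)-\hat\gamma(t'))$ does
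not vanish identically belongs to some $\C(\Theta,m)$, with $m$ an integer and
$\Theta$ in a fixed countable dense set of frames. Hence for almost every
curve all the differences $\hat\gamma(t)-\hat\gamma(t')$ are null. By (M2)
such a curve lies on a line, so $\|[\gamma]\|\le\diam\Omega$. Therefore
$$l\,\|\PP\|=\|\nu\|\le\int\|[\gamma]\|\,d\PP\le\|\PP\|\diam\Omega.$$
Since $l>\diam\Omega$, we conclude that $\nu^1=\nu^2$.
\end{proof}

\begin{cor}\label{critical}
Let $\alpha_N$ be the infimum of the exponents $\alpha\in(0,1)$ such that, in
every convex body $\Omega\subset\R^N$, each $f\in\xs$ with an
$\alpha$-H\"older flux has a unique transport density. Then $\alpha_N<1$ for
all $N\ge2$, and $\alpha_N\ge c>0$ for all $N\ge3$.
\end{cor}

\begin{proof}
The lower bound follows from Theorem \ref{main} by letting $s\to1$.

For the upper bound we check that an $\alpha$-H\"older flux implies order at
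most $s$ for every $s\in(1-\alpha,1)$. Composing a test function $\varphi$
with the projection onto $\Omega$, we may assume that its H\"older seminorm on
$\R^N$ is $[\varphi]_s$. Let $S_k$ be the convolution with an even mollifier
at scale $2^{-k}$. Then
$$\langle f,\varphi\rangle=\int S_0F\cdot\nabla S_0\varphi
+\sum_{k\ge0}\int(S_{k+1}-S_k)F\cdot\nabla(S_{k+1}+S_k)\varphi.$$
The first term is at most $C[\varphi]_s$, and the $k$-th term of the series is
at most $C2^{-k\alpha}2^{k(1-s)}[\varphi]_s$, which is summable. For $\alpha$
close to $1$, Theorem \ref{unique} applies with $s=2(1-\alpha)$.
\end{proof}

\end{document}
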